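\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\av}{\operatorname{av}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[2]{\smallskip\par\noindent\emph{Step #1: #2.}}

\title[Sample complexity of entropic transport in high dimension]{Sharp sample complexity in high dimension for entropic optimal transport with radial cost}
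\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many samples are needed to estimate the entropic optimal transport cost in high dimension. For $\sigma$-subgaussian marginals on $\R^d$ and the cost $|x-y|^p$, $p\ge1$, the answer is $\exp(\Theta(D))$ up to a polynomial factor, where $D=d\log(1+\sigma^{2p}d^{p-2}/\eps^2)$ and the implicit constants depend only on $p$. The upper bound holds for the plug-in estimator and a general class of radial costs, and the lower bound holds for every estimator. The curse of dimensionality therefore ends at $\eps\approx\sigma^pd^{(p-1)/2}$, which is smaller by a factor $\sqrt d$ than earlier bounds require. For the Euclidean distance we find the exact exponent: the sample complexity is $\exp((4+o(1))\sigma^2/\eps^2)$ whenever $\log d\ll\sigma^2/\eps^2\ll d$. For the quadratic cost and covariance proxies $\Sigma_1,\Sigma_2$, the role of $D$ is played by $\log\det(I+\Sigma_1\Sigma_2/\eps^2)$. We also identify the exponent for bounded marginals whose projections have tails between subexponential and subgaussian.
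\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be two unknown probability measures on $\R^d$. We observe independent random variables $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, and we write
\[
\mu_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n:=\frac1n\sum_{i=1}^n\delta_{Y_i}.
\]
Given a cost $c\ge0$ and a parameter $\eps>0$, the task is to estimate the \emph{entropic optimal transport} cost
\begin{equation}\label{eq:EOT}\tag{EOT}
\cC_\eps(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps H(\pi|\mu\otimes\nu),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings and $H$ is the relative entropy. The plug-in estimator $\cC_\eps(\mu_n,\nu_n)$ can be computed with Sinkhorn's algorithm \cite{Cut13}. Under mild assumptions it converges at rate $n^{-1/2}$ in every dimension, and for this reason the entropic penalty is said to remove the curse of dimensionality.

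The curse can, however, survive in the constant. Take the cost $|x-y|^p$ and data whose $d$ coordinates are of size one, so that the cost is of size $d^{p/2}$. The bounds of Stromme \cite{Str23} and of Han and Wiesel \cite{HW25} contain covering numbers of the supports, which are exponential in $d$ as soon as $\eps\ll d^{p/2}$. The bounds in \cite{RS25} and \cite[Corollary 3.2]{GNS26} avoid covering numbers, but are exponential in $d^{p/2}/\eps$. These results guarantee that polynomially many samples suffice only if $\eps$ is about as large as the cost itself. They leave open how much regularization is really needed, how many samples are required when there is less, and whether another estimator could do substantially better than the plug-in.

We answer these questions. Our main result, Theorem~\ref{thm:main}, shows that for $\sigma$-subgaussian marginals the logarithm of the sample complexity is governed by
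\[
D=d\log\Big(1+\frac{\sigma^{2p}d^{p-2}}{\eps^2}\Big),
\]
uniformly in $d$, $\sigma$ and $\eps$. For $\sigma=1$ the transition from polynomial to superpolynomial sample size thus occurs near $\eps=\sqrt d$ for the quadratic cost and near $\eps=1$ for the Euclidean distance. In the latter case Theorem~\ref{thm:sharp} gives the exact constant in the exponent and shows that the plug-in estimator attains it. Theorems~\ref{thm:aniso} and~\ref{thm:tails} determine how the exponent changes with the covariance structure and with the tails. Radial symmetry of the cost is essential for these results, see Example~\ref{ex:nonradial}.

We only treat the entropic penalty. For power divergences and bounded costs, bounds that are polynomial in $\|c\|_\infty/\eps$ are already available \cite[Corollary 3.2]{GNS26}.

\subsection{Related work}
Parametric rates for \eqref{eq:EOT} originate in \cite{GCB19}, and were extended to unbounded marginals with quadratic cost in \cite{MNW19}. Stromme \cite{Str23} and Groppe and Hundrieser \cite{GH24} showed that only the simpler of the two supports matters. Our starting point is \cite{HW25}, which carries Stromme's bound over to radial costs, exponential tails and general divergences, and tracks the dependence on $d$. For subgaussian marginals and $p=2$ the constant obtained there is $(Cd^2\sigma^4\log(n)/\eps)^{d/2+1}$ when $\eps\le1\le\sigma$. Further results on general divergences can be found in \cite{GEN25,GNS26}.

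In fixed dimension, the minimax rate in $n$ and $\eps$ was recently found up to logarithmic factors by Leung, Okada and Wong \cite{LOW26}. Their constants depend on $d$, so their results and ours concern different regimes. Gonzalez and Mena \cite{GM26} obtain constants free of $d$ when one marginal is subgaussian and the other has a fixed number of atoms in a ball of radius $R$; exponentials of $\sigma^2R^2/\eps^2$ appear in their estimates. Log-determinants are familiar from the closed form of \eqref{eq:EOT} for Gaussian marginals \cite{JMPC20}. We are not aware of earlier upper and lower bounds for subgaussian marginals that match uniformly in the dimension.

Several of our tools are borrowed. Controlling the error through moments of the population density is the strategy of \cite{RS25,Str23}, and our rounding step adapts \cite{AWR17}. That a relative entropy can locate a sharp threshold for the sample size is known for importance sampling \cite{CD18}. Lower bounds for transport costs by reduction to testing on large alphabets appear in \cite{DNNR11,NWR22}. Moment matching for nonsmooth functionals goes back to \cite{LNS99}, see also \cite{VV11}; it was applied to \eqref{eq:EOT} with paired atoms in \cite{LOW26}.

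\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed centered ball of radius $R$, and $\hat x:=x/|x|$ with $\hat0:=0$. The mean of $\mu$ is $m_\mu$, and $M_q(\mu):=(\int|x|^q\,d\mu)^{1/q}$. A measure is symmetric if it is invariant under $x\mapsto-x$. We set $(a\oplus b)(x,y):=a(x)+b(y)$.

Let $\rho$ be the density of the optimizer $\pi$ of \eqref{eq:EOT} with respect to $\mu\otimes\nu$, and let $\rho_n$ be the corresponding density for $(\mu_n,\nu_n)$. Our upper bounds control the cost and the plan together, through
\[
\cE_n(\mu,\nu):=\E\big|\cC_\eps(\mu_n,\nu_n)-\cC_\eps(\mu,\nu)\big|+\eps\big(\E\|\rho_n-\rho\|_{L^1(\mu_n\otimes\nu_n)}\big)^2 .
\]
For two classes $\cA,\cB$ of probability measures, the minimax risk and the sample complexity are
\[
\cR_n(\cA,\cB):=\inf_{\hat C}\sup_{\mu\in\cA,\,\nu\in\cB}\E\big|\hat C-\cC_\eps(\mu,\nu)\big|,\qquad n^*(\cA,\cB):=\min\{n:\cR_n(\cA,\cB)\le\eps\},
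\]
where $\hat C$ ranges over all measurable functions of the two samples. The value of a constant $C$ may change between occurrences. It never depends on $n$, $d$, $\eps$, $\sigma$ or $R$.

\section{Main results}\label{sec:main}

We work with two assumptions, one on the marginals and one on the cost. For a positive semidefinite matrix $\Sigma$, let $\cG(\Sigma)$ be the set of probability measures $\mu$ on $\R^d$ such that $|m_\mu|^2\le\tr\Sigma$ and
\[
\int e^{\langle t,x-m_\mu\rangle}\,\mu(dx)\le e^{\langle t,\Sigma t\rangle/2}\qquad\text{for all }t\in\R^d.
\]

\begin{assumption}\label{ass:tails}
For some $\sigma>0$, both $\mu$ and $\nu$ belong to $\cG_\sigma:=\cG(\sigma^2I)$.
\end{assumption}

\noindent This is the usual notion of a subgaussian vector. It requires no density, independence or convexity. It is stronger than the conditions on $|x|$ alone used in \cite{MNW19,HW25}, and Theorem~\ref{thm:tails} will show that the difference matters in high dimension. The class of costs is that of \cite{HW25}.

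\begin{assumption}\label{ass:cost}
We have $c(x,y)=h(|x-y|)$, where $h\ge0$, $h(0)=0$ and, for some $p\ge1$ and $C_p>0$,
\[
|h(t)-h(t')|\le C_p(t\vee t')^{p-1}|t-t'|\qquad\text{for all }t,t'\ge0 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:tails} and~\ref{ass:cost} hold, and set
\begin{equation}\label{eq:D}
\lambda:=\frac{(\sigma\sqrt d)^p}{\eps},\qquad D:=d\log\Big(1+\frac{\lambda^2}{d^2}\Big).
\end{equation}
There is a constant $C$, depending only on $p$ and $C_p$, such that for all $n\ge1$
\begin{equation}\label{eq:upper}
\cE_n(\mu,\nu)\le C\eps\,(1+\lambda)^2\,\frac{e^{CD}}{\sqrt n}.
\end{equation}
Conversely, if $c(x,y)=|x-y|^p$ and $d\ge2$, then for $\cA=\cB=\cG_\sigma$
\begin{equation}\label{eq:lower}
\cR_n(\cA,\cB)\ge\frac{\eps D}{C}\qquad\text{whenever }D\ge C\text{ and }n\le e^{D/C}.
\end{equation}
\end{theorem}

In two cases we can replace the constants in the exponents by their exact value. The first is Theorem~\ref{thm:main} with $p=1$. The second is transport between arbitrary bounded data and subgaussian noise, a setting also studied in \cite{GH24,HW25}.

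\begin{theorem}[Sharp threshold]\label{thm:sharp}
Consider one of the following two situations:
\begin{itemize}
\item[(a)] $c(x,y)=|x-y|$, $\cA=\cB=\cG_\sigma$, and $D_*:=4\sigma^2/\eps^2$;
\item[(b)] $c(x,y)=|x-y|^2$, $\cA$ consists of all probability measures on $B_{\sigma\sqrt d}$, $\cB=\cG_\sigma$, and $D_*:=8\sigma^4d/\eps^2$.
\end{itemize}
Define $\lambda$ by \eqref{eq:D}, with $p=1$ in (a) and $p=2$ in (b). For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that for all $\mu\in\cA$ and $\nu\in\cB$
\begin{align}
\cE_n(\mu,\nu)&\le C_\delta\,\eps\,(1+\lambda)^2\Big(\frac{e^{(1+\delta)D_*}}{n}\Big)^{\delta/7}&&\text{if }n\ge e^{(1+\delta)D_*},\label{eq:sharpup}\\
\cR_n(\cA,\cB)&\ge\eps D_*/C_\delta&&\text{if }n\le e^{(1-\delta)D_*}\text{ and }C_\delta\le D_*\le d/C_\delta.\label{eq:sharplow}
\end{align}
In particular, if $d\to\infty$ with $\log d=o(D_*)$ and $D_*=o(d)$, then
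\[
n^*(\cA,\cB)=\exp\big((1+o(1))D_*\big).
\]
\end{theorem}

For the quadratic cost the dimension can be eliminated altogether.

\begin{theorem}[Anisotropic marginals]\label{thm:aniso}
Let $c(x,y)=|x-y|^2$, $\cA=\cG(\Sigma_1)$, $\cB=\cG(\Sigma_2)$ and
\[
D:=\log\det\big(I+\eps^{-2}\Sigma_1\Sigma_2\big).
\]
There is a universal constant $C$ such that \eqref{eq:lower} holds and, for all $\mu\in\cA$, $\nu\in\cB$ and $n\ge1$,
\[
\cE_n(\mu,\nu)\le C(\eps+\tr\Sigma_1+\tr\Sigma_2)\,\frac{e^{CD}}{\sqrt n}.
\]
\end{theorem}

Finally we allow heavier tails. For $\alpha\in[1,2]$ put
\[
\tau_\alpha(\nu):=\sup_{|\theta|=1}\ \sup_{q\ge2}\ q^{-1/\alpha}\|\langle\theta,\cdot-m_\nu\rangle\|_{L^q(\nu)},
\]
and let $\cT_\alpha(\sigma,R)$ be the set of probability measures on $B_R$ with $\tau_\alpha\le\sigma$. Their one-dimensional projections have tails of order $\exp(-(t/C\sigma)^\alpha)$.

\begin{theorem}[Exponential tails]\label{thm:tails}
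Let Assumption~\ref{ass:cost} hold, let $R\le\sigma\sqrt d$, and set
\begin{equation}\label{eq:params}
\lambda:=\frac{R^p}{\eps},\qquad\gamma:=\frac{\sigma R^{p-1}}{\eps},\qquad D_0:=d\log\Big(1+\frac\lambda d\Big).
\end{equation}
For $\alpha\in(1,2]$ let $D:=\min\{\gamma^{\alpha/(\alpha-1)},D_0\}$. Then \eqref{eq:upper} holds for every $\mu$ on $B_R$ and every $\nu\in\cT_\alpha(\sigma,R)$. If $c(x,y)=|x-y|^p$ and $d\ge2$, then \eqref{eq:lower} holds when $\cA=\cB$ is the set of symmetric measures in $\cT_\alpha(\sigma,R)$.

For $\alpha=1$ the same statements hold with $D:=0$ if $\gamma\le1/C$, and with $D:=D_0$ if $\gamma\ge C$. The constants depend only on $\alpha$, $p$ and $C_p$.
\end{theorem}

The upper bounds rest on the following idea. A covering number counts the cells needed to make $c/\eps$ uniformly close to a function of one variable. We show that it suffices to make $c/\eps$ close to a sum $a\oplus b$, and only in the sense of an exponential moment under $\mu\otimes\nu$. The resulting \emph{soft covering number} (Definition~\ref{def:soft}) can be exponentially smaller. Independent subgaussian vectors are nearly orthogonal, so that
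\[
h(|x-y|)\approx h\big(\sqrt{|x|^2+|y|^2}\big),
\]
and only the one-dimensional variable $|x|$ has to be discretized. For the lower bounds we use mixtures of many random components, and show that one cannot tell from few samples whether the two marginals share their components.

\begin{remark}
Outside the two cases of Theorem~\ref{thm:sharp}, we determine the exponent only up to a constant factor. For fixed $d$ and $\eps\to0$ the results of \cite{LOW26} are more precise. For the plan, \eqref{eq:upper} gives the rate $n^{-1/4}$, as in \cite{Str23}; we do not claim that this rate is optimal.
\end{remark}

\textbf{Structure of the article.} Section~\ref{sec:examples} discusses consequences, and Section~\ref{sec:prelim} recalls basic facts. The tools for the upper and lower bounds are stated in Sections~\ref{sec:upper} and~\ref{sec:lower}. We deduce the four theorems in Section~\ref{sec:proofs}. The tools are proved in Section~\ref{sec:aux} and Appendix~\ref{sec:app}.

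\subsection{Examples and discussion of the main results}\label{sec:examples}

We begin with the amount of regularization that removes the curse of dimensionality.

\begin{corollary}[Polynomial sample complexity]
Let $c(x,y)=|x-y|^p$ and $\eps=\eps_d$. Then $n^*(\cG_\sigma,\cG_\sigma)$ is bounded by a polynomial in $d$ if and only if
\[
\liminf_{d\to\infty}\ \frac{\eps_d\sqrt{\log d}}{\sigma^pd^{(p-1)/2}}>0 .
\]
\end{corollary}

\begin{proof}
The condition says that $\lambda^2=O(d\log d)$, which is equivalent to $D=O(\log d)$. Now apply \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

For a Lipschitz radial cost, every fixed $\eps$ therefore leads to polynomial sample complexity. This is false without radial symmetry.

\begin{example}[A non-radial Lipschitz cost]\label{ex:nonradial}
Let $c(x,y)=(\sum_i(|x_i|-|y_i|)^2)^{1/2}$ and $\sigma=\eps=1$. For $w$ uniform on $\{0,1\}^d$, let $\mu^w=\nu^w$ be the law of $(\pm w_1,\dots,\pm w_d)$ with independent fair signs. All mixtures of these laws lie in $\cG_1$, and $\cC_1(\mu^w,\nu^w)=0$. Two independent labels differ in fewer than $d/4$ places with probability at most $e^{-d/8}$. Hence Lemma~\ref{lem:mixture} below applies with $a=b=0$, $v_0=0$ and $v_1=-\log(e^{-d/8}+e^{-\sqrt d/2})$. It gives $n^*(\cG_1,\cG_1)\ge e^{\sqrt d/C}$ for large $d$.
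\end{example}

\begin{example}[Intrinsic dimension]
In Theorem~\ref{thm:aniso} we have $D\le k\log(1+\|\Sigma_1\|\|\Sigma_2\|/\eps^2)$, where $k$ is the smaller of the two ranks. This reflects the minimum principle of \cite{Str23,GH24}. But $D$ is a joint property of the marginals and can be much smaller: it vanishes if $\Sigma_1\Sigma_2=0$. If $\Sigma_1=\Sigma_2$ has eigenvalues $i^{-\beta}$ with $\beta>1$, then $\log n^*$ is of order $\eps^{-1/\beta}$ for small $\eps$, uniformly in $d\ge\eps^{-1/\beta}$.
\end{example}

\begin{example}[Subexponential projections]
Take $\alpha=1$, $p=2$, $\sigma=1$ and $R=\sqrt d$ in Theorem~\ref{thm:tails}. The sample complexity is polynomial in $d$ at $\eps=C\sqrt d$, and is $\exp(\Theta(\sqrt d))$ at $\eps=\sqrt d/C$. So here a constant factor in $\eps$ decides whether the curse is present. If instead we take $\alpha=2$ and $\sigma=2R$, then $\cT_2(\sigma,R)$ contains all laws on $B_R$, and $D=D_0$ for $\lambda\ge1$. Thus Theorem~\ref{thm:main} cannot hold under a condition on $|x|$ alone.
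\end{example}

\begin{remark}[Size of the lower bound]
For the quadratic cost, $\mu,\nu\in\cG_\sigma$ and $\eps\ge4\sigma^2$, inequality \eqref{eq:weak} and Lemma~\ref{lem:subg}(i) give
\[
0\le\int c\,d(\mu\otimes\nu)-\cC_\eps(\mu,\nu)\le\eps\log\int e^{2\langle x-m_\mu,y-m_\nu\rangle/\eps}\,d(\mu\otimes\nu)\le C\eps D .
\]
The error in \eqref{eq:lower} is thus a fixed fraction of the largest possible gain over the independent coupling.
\end{remark}

\section{Preliminary results}\label{sec:prelim}

\subsection{Entropic optimal transport}
We use the following standard description of the optimizer.

\begin{lemma}[{\cite[Section 4]{Nut22}}]\label{lem:duality}
Let $0\le c\in L^1(\mu\otimes\nu)$. Then \eqref{eq:EOT} has a unique optimizer $\pi$, and $\rho=\exp((f\oplus g-c)/\eps)$ for real-valued functions $f\in L^1(\mu)$, $g\in L^1(\nu)$. They can be normalized so that $\int f\,d\mu=\int g\,d\nu=\cC_\eps(\mu,\nu)/2\ge0$.
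\end{lemma}

We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\int F\,dP\le H(P|P')+\log\int e^F\,dP'
\end{equation}
for probability measures $P,P'$. For $a\in L^1(\mu)$ and $b\in L^1(\nu)$ it yields
\begin{equation}\label{eq:weak}
\cC_\eps(\mu,\nu)\ge\int a\,d\mu+\int b\,d\nu-\eps\log\int e^{(a\oplus b-c)/\eps}\,d(\mu\otimes\nu).
\end{equation}

\subsection{Radial costs}
Assumption~\ref{ass:cost} implies $c\le\phi\oplus\phi$ with $\phi(x)=2^{p-1}C_p|x|^p$. Radial symmetry will enter through the next inequality.

\begin{lemma}\label{lem:geom}
For all $x,y\in\R^d$ we have $\big||x-y|-\sqrt{|x|^2+|y|^2}\big|\le\sqrt2\,|\langle\hat x,y\rangle|$.
\end{lemma}

\section{Bounding $\cE_n(\mu,\nu)$ from above}\label{sec:upper}

\subsection{Reduction to the population density}
The matrix $(\rho(X_i,Y_j))_{ij}$ has row and column averages close to one. For $s\in(1,2]$ we measure the discrepancy by
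\[
\Delta_{n,s}:=\Big\|\frac1n\sum_{j=1}^n\rho(X_1,Y_j)-1\Big\|_{L^s(\P)}+\Big\|\frac1n\sum_{i=1}^n\rho(X_i,Y_1)-1\Big\|_{L^s(\P)} .
\]

\begin{lemma}[Rounding]\label{lem:round}
Let $s\in(1,2]$ and $s'=s/(s-1)$. Let $c$ be measurable with $0\le c\le\phi\oplus\phi$, and suppose that $V:=\eps+\|\phi\|_{L^{s'}(\mu)}+\|\phi\|_{L^{s'}(\nu)}<\infty$. Then
\[
\cE_n(\mu,\nu)\le C_sV\big(\Delta_{n,s}+n^{-1/2}\big),
\]
where $C_s$ depends only on $s$.
\end{lemma}

\subsection{Soft covering numbers}

\begin{definition}\label{def:soft}
The soft covering number of a set $G\subseteq\R^d\times\R^d$ is
\[
\cS(G):=\inf\sum_k\Big(\int_{E_k\times F_k}\exp\Big(\frac{32}{\eps}\,|c-a_k\oplus b_k|\Big)\,d(\mu\otimes\nu)\Big)^{1/6},
\]
where the infimum runs over countable covers of $G$ by Borel rectangles $E_k\times F_k$ and over real-valued measurable functions $a_k,b_k$. We write $\cS:=\cS(\R^d\times\R^d)$.
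\end{definition}

\noindent The map $G\mapsto\cS(G)$ is countably subadditive, and $\cS\ge1$.

\begin{lemma}\label{lem:soft}
If $0\le c\in L^1(\mu\otimes\nu)$, then $\Delta_{n,4/3}\le2\cS^{3/4}/\sqrt n$.
\end{lemma}

Under Assumption~\ref{ass:cost}, Lemmas~\ref{lem:round} and~\ref{lem:soft} combine to
\begin{equation}\label{eq:master}
\cE_n(\mu,\nu)\le C\big(\eps+M_{4p}(\mu)^p+M_{4p}(\nu)^p\big)\frac{\cS^{3/4}}{\sqrt n}.
\end{equation}
For radial costs we have two ways to bound the soft covering number.

\begin{lemma}\label{lem:radial}
Let Assumption~\ref{ass:cost} hold, let $R,\sigma>0$, and define $\lambda,\gamma,D_0$ by \eqref{eq:params}.
\begin{itemize}
\item[(i)] For Borel sets $E,F\subseteq B_R$ we have $\cS(E\times F)\le(\mu(E)\nu(F))^{1/6}e^{CD_0}$.
\item[(ii)] Let $|m_\nu|\le R$ and $\tau_\alpha(\nu)\le\sigma$. If $\alpha\in(1,2]$, then $\cS(B_R\times B_R)\le C(1+\lambda)\exp(C\gamma^{\alpha/(\alpha-1)})$. If $\alpha=1$ and $\gamma\le1/C$, then $\cS(B_R\times B_R)\le C(1+\lambda)$.
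\end{itemize}
Here $C$ depends only on $\alpha$, $p$ and $C_p$.
\end{lemma}

\subsection{A sharp moment of the density}
For Theorem~\ref{thm:sharp} we need an estimate that loses no constant factor in the exponent.

\begin{lemma}\label{lem:renyi}
Let $0\le c\in L^1(\mu\otimes\nu)$. Let $(E_k)$ be a countable Borel partition of $\R^d$ with $N:=\sum_k\sqrt{\mu(E_k)}<\infty$, and write $K(x)=k$ for $x\in E_k$. Suppose that $a(x)$ and $b_{K(x)}(y)$ are $\pi$-integrable, and that for some measurable $\zeta$ and $\mu$-a.e.\ $x$
\[
\frac{|c(x,y)-a(x)-b_{K(x)}(y)|}{\eps}\le1+|\zeta(x,y)|\ \text{ for all }y,\qquad\int e^{t\zeta(x,y)}\,\nu(dy)\le e^{t^2D_*/4}\ \text{ for all }t\in\R.
\]
Then for $\delta\in(0,1)$ and $\eta:=\delta/(3+3\delta)$,
\[
\int\rho^{1+\eta}\,d(\mu\otimes\nu)\le eN\,e^{\eta(1+\delta)D_*}.
\]
\end{lemma}

\section{Bounding $\cR_n(\cA,\cB)$ from below}\label{sec:lower}

\subsection{Random mixtures}
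We use the method of two priors in the following form.

\begin{lemma}\label{lem:priors}
Consider two priors on pairs $(\mu,\nu)$ for which the laws of the observations are at total variation distance at most $1/10$. Suppose that the event $\{\mu\in\cA,\ \nu\in\cB,\ \cC_\eps(\mu,\nu)\le t_0\}$ has probability at least $9/10$ under the first prior, and that $\{\mu\in\cA,\ \nu\in\cB,\ \cC_\eps(\mu,\nu)\ge t_1\}$ has probability at least $8/10$ under the second. Then $\cR_n(\cA,\cB)\ge(t_1-t_0)/7$.
\end{lemma}

The next lemma compares marginals that share their mixture components with marginals that do not.

\begin{lemma}\label{lem:mixture}
Let $w\mapsto\mu^w,\nu^w$ be probability kernels supported in a fixed compact set. Let $W_1,\dots,W_M$ be i.i.d.\ labels, and put $\bar\mu:=\E\mu^{W_1}$, $\bar\nu:=\E\nu^{W_1}$. Suppose that
\begin{itemize}
\item[(i)] $\cC_\eps(\mu^w,\nu^w)\le v_0$ for all $w$;
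\item[(ii)] there are continuous functions $a,b$ such that for all $w,w'$
\[
\int a\,d\mu^w+\int b\,d\nu^{w'}-\eps\log\int e^{(a\oplus b-c)/\eps}\,d(\bar\mu\otimes\bar\nu)\ge v_1;
\]
\item[(iii)] the events $\{\frac1M\sum_i\mu^{W_i}\in\cA\}$ and $\{\frac1M\sum_i\nu^{W_i}\in\cB\}$ each have probability at least $19/20$.
\end{itemize}
Then $\cR_n(\cA,\cB)\ge(v_1-v_0-\eps\log(10M))/7$ whenever $n^2\le M/10$.
\end{lemma}

\subsection{Mixtures of spheres}
Our components will be uniform laws on spheres in random $k$-dimensional subspaces. Each of them is concentrated on few directions, but their mixture has light tails in every direction.

\begin{lemma}\label{lem:chevet}
Let $1\le k\le d$ and $\alpha\in[1,2]$. Let $W_1,\dots,W_M$ be independent, uniformly distributed $d\times k$ matrices with orthonormal columns, and let $\mu^w$ be the uniform law on the unit sphere of the range of $w$. Then
\[
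\E\,\tau_\alpha\Big(\frac1M\sum_{i=1}^M\mu^{W_i}\Big)\le\sqrt{1+\frac{k+1}{d}}\,\Big(\sup_{q\ge2}\,q^{-1/\alpha}M^{-1/q}\big(1\wedge\sqrt{q/k}\big)+\sqrt{2/d}\Big).
\]
\end{lemma}

Transport within such a sphere is cheaper than transport within the full sphere. To quantify this, let $Z_k(\lambda):=\E\exp(-\lambda|U-U'|^p)$, where $U,U'$ are independent and uniform on $S^{k-1}$.

\begin{lemma}\label{lem:spheres}
There are $\vartheta\in(0,1)$ and $C$, depending only on $p$, such that for $d\ge2$, $\lambda>0$ and $D_0=d\log(1+\lambda/d)$,
\[
\log\frac{Z_1(\lambda)}{Z_d(\lambda)}\ge\frac{D_0}{C}-\log8,\qquad\log\frac{Z_k(\lambda)}{Z_d(\lambda)}\ge\frac1C\min\Big\{\frac{\lambda^2}{k},D_0\Big\}-\log8\quad\text{for }1\le k\le\vartheta d .
\]
\end{lemma}

\section{Proof of Theorems~\ref{thm:main}--\ref{thm:tails}}\label{sec:proofs}

We start with Theorem~\ref{thm:tails}, because its lower bound is used for Theorem~\ref{thm:main}.

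\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Both marginals live on $B_R$, so $\cS=\cS(B_R\times B_R)$. The upper bound follows from \eqref{eq:master} and the better of the two estimates in Lemma~\ref{lem:radial}. We turn to the lower bound.

\step{1}{The construction} Let $\eta\in(0,1)$ be a constant to be chosen, and assume $\eta D\ge5$. Put $M:=\lceil e^{\eta D}\rceil$ and $\ell:=\log M\in[\eta D,2\eta D]$. With $\vartheta$ from Lemma~\ref{lem:spheres}, define
\[
k:=\Big\lceil\frac\vartheta2\,\frac{R^2}{\sigma^2}\,\ell^{1-2/\alpha}\Big\rceil,\qquad r:=\frac{\sqrt\vartheta}{100}R .
\]
Either $k=1$, or $k\le\vartheta(R/\sigma)^2\ell^{1-2/\alpha}\le\vartheta d$. Take the labels of Lemma~\ref{lem:chevet}, and let $\mu^w=\nu^w$ be uniform on the sphere of radius $r$ in the range of $w$. Mixtures of these laws are symmetric and supported in $B_R$. For $\beta\in[0,1]$ we have $\sup_{q>0}q^{-\beta}e^{-\ell/q}\le\ell^{-\beta}$. Using this with $\beta=1/\alpha-1/2$, Lemma~\ref{lem:chevet} gives
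\[
\E\,\tau_\alpha\Big(\frac1M\sum_i\mu^{W_i}\Big)\le\sqrt3\,r\Big(\frac{\ell^{1/2-1/\alpha}}{\sqrt k}+\sqrt{\frac2d}\Big)\le\frac{5r\sigma}{\sqrt\vartheta R}=\frac\sigma{20}.
\]
By Markov's inequality, condition (iii) of Lemma~\ref{lem:mixture} holds.

\step{2}{The gap} Let $\lambda':=r^p/\eps$, which is a constant multiple of $\lambda$. By rotation invariance, $e^{-c/\eps}/Z_k(\lambda')$ is the density of a coupling of $\mu^w$ with itself. So (i) holds with $v_0=-\eps\log Z_k(\lambda')$. The measure $\bar\mu=\bar\nu$ is uniform on $rS^{d-1}$, so (ii) holds with $a=b=0$ and $v_1=-\eps\log Z_d(\lambda')$. Since $\lambda\sigma/R=\gamma$ and $D_0\ge D$, Lemma~\ref{lem:spheres} shows, for both $k=1$ and $k\ge2$, that
\[
\frac{v_1-v_0}{\eps}\ge\frac{\ell}{C}\min\Big\{\gamma^2\ell^{-2(\alpha-1)/\alpha},\frac D\ell\Big\}-\log8,
\]
where $C$ does not depend on $\eta$. We have $D/\ell\ge1/(2\eta)$. The first entry of the minimum is at least $(D/\ell)^{2(\alpha-1)/\alpha}$ if $\alpha>1$, and equals $\gamma^2$ if $\alpha=1$. Hence the right-hand side is at least $3\ell-\log8$, provided that $\eta$ is small enough and, when $\alpha=1$, that $\gamma$ is large enough. Lemma~\ref{lem:mixture} now yields
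\[
\cR_n(\cA,\cB)\ge\frac\eps7(2\ell-\log80)\ge\frac{\eps\eta D}{7}\qquad\text{for }n^2\le e^{\eta D}/10,
\]
which implies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R_0:=\sigma\sqrt d$. We use that $\min\{x^2,\log(1+x)\}$ and $\log(1+x^2)$ are comparable, uniformly in $x>0$. If the radius and the tail parameter in \eqref{eq:params} are constant multiples of $R_0$ and $\sigma$, then $\gamma^2$ is a constant multiple of $\lambda^2/d$. Thus $\min\{\gamma^2,D_0\}$ is comparable to the quantity $D$ in \eqref{eq:D}.

\step{1}{Upper bound} For $j\ge1$, the set $G_j:=(B_{(j+1)R_0}\times B_{(j+1)R_0})\setminus(B_{jR_0}\times B_{jR_0})$ is a union of two rectangles. By Lemma~\ref{lem:subg}(ii), each has $\mu\otimes\nu$-measure at most $e^{d(1-j^2/8)}$. Since $d\log(1+(j+1)^p\lambda/d)\le d\log(2(j+1)^p)+D$, Lemma~\ref{lem:radial}(i) gives
\[
\cS(G_j)\le2e^{CD}\exp\Big(d\Big[\frac{1-j^2/8}{6}+C\log\big(2(j+1)^p\big)\Big]\Big).
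\]
Choose an integer $j_0\ge1$, depending only on $p$ and $C_p$, such that the square bracket is at most $-j$ for all $j\ge j_0$. Then $\sum_{j\ge j_0}\cS(G_j)\le2e^{CD}$. Moreover $\tau_2(\nu)\le C\sigma$ and $|m_\nu|\le R_0$, so the two parts of Lemma~\ref{lem:radial} show that $\cS(B_{j_0R_0}\times B_{j_0R_0})\le C(1+\lambda)e^{CD}$. Therefore $\cS\le C(1+\lambda)e^{CD}$. As $M_{4p}(\mu),M_{4p}(\nu)\le CR_0$, the bound \eqref{eq:upper} follows from \eqref{eq:master}.

\step{2}{Lower bound} By Lemma~\ref{lem:subg}(iii), every symmetric measure in $\cT_2(\sigma/\sqrt e,R_0/\sqrt e)$ belongs to $\cG_\sigma$. So \eqref{eq:lower} follows from Theorem~\ref{thm:tails}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The last assertion follows from \eqref{eq:sharpup} and \eqref{eq:sharplow}, because $\lambda\le d$ when $D_*\le d$.

\step{1}{Upper bound} We check the hypotheses of Lemma~\ref{lem:renyi}. Write $x':=x-m_\nu$ and $y':=y-m_\nu$. In case (a), take
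\[
E_k=\{k\eps\le|x'|<(k+1)\eps\},\quad a=0,\quad b_k(y)=\sqrt{k^2\eps^2+|y'|^2},\quad\zeta(x,y)=\frac{\sqrt2}{\eps}\langle\widehat{x'},y'\rangle
\]
for $k\ge0$. The first hypothesis follows from Lemma~\ref{lem:geom}, and the second from $\nu\in\cG_\sigma$. Markov's inequality for fourth moments gives $\mu(E_k)\le C\lambda^4/k^4$, so $N\le C(1+\lambda)$. In case (b), take a single cell and
\[
a(x)=|x'|^2,\qquad b(y)=|y'|^2+2\langle m_\nu,y'\rangle,\qquad\zeta(x,y)=\frac2\eps\langle x,y'\rangle .
\]
Then $c-a\oplus b=-\eps\zeta$, and the second hypothesis holds because $|x|\le\sigma\sqrt d$.

Let $s:=1+\eta$ with $\eta$ from Lemma~\ref{lem:renyi}. The von Bahr--Esseen inequality \cite{vBE65} states that $\E|\sum_i\xi_i|^s\le2\sum_i\E|\xi_i|^s$ for independent centered $\xi_i$. We apply it conditionally on $X_1$, respectively $Y_1$, and use $|\rho-1|^s\le\rho^s+1$. This gives
\[
\Delta_{n,s}\le2\Big(4n^{-\eta}\int\rho^s\,d(\mu\otimes\nu)\Big)^{1/s}\le CN\Big(\frac{e^{(1+\delta)D_*}}{n}\Big)^{\eta/(1+\eta)} .
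\]
Here $\eta/(1+\eta)\ge\delta/7$. Lemma~\ref{lem:round} applies with $V\le C_\delta\eps(1+\lambda)$ and proves \eqref{eq:sharpup}.

\step{2}{The construction for the lower bound} Fix $\delta$. Below, $o(1)$ refers to the limit $D_*\to\infty$, $D_*/d\to0$. Let $M$ be an even integer with $\ell:=\log M=(1-\delta/2)D_*+O(1)$, and let
\[
r:=(1-\delta/4)\,\sigma\sqrt{2\ell}.
\]
Put $r':=r$ in case (a) and $r':=\sigma\sqrt d$ in case (b). Draw $u_1,\dots,u_M$ independently and uniformly from $S^{d-1}$, and let $\nu$ be uniform on the $2M$ points $\pm ru_i$. Since $\sup_{q>0}q^{-1/2}e^{-\ell/q}=(2e\ell)^{-1/2}$, Lemma~\ref{lem:chevet} with $k=1$ gives
\[
\E\,\tau_2(\nu)\le(1-\delta/4+o(1))\,\sigma/\sqrt e .
\]
We have $(1-\delta/4)\sqrt{1+\delta/4}<1$ and $\P(|\langle u_1,u_2\rangle|>t)\le2e^{-dt^2/2}$. By Markov's inequality and a union bound, we can therefore fix $u_1,\dots,u_M$ such that
\begin{equation}\label{eq:code}
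\sqrt{1+\delta/4}\;\tau_2(\nu)\le\sigma/\sqrt e,\qquad\max_{i\ne j}|\langle u_i,u_j\rangle|\le\sqrt{6\ell/d}=o(1).
\end{equation}
For $w\in[-\delta/4,\delta/4]^{M/2}$, let $\mu^w$ give mass $(1+w_i)/(2M)$ to each of $\pm r'u_{2i-1}$ and mass $(1-w_i)/(2M)$ to each of $\pm r'u_{2i}$. By \eqref{eq:code} and Lemma~\ref{lem:subg}(iii), $\nu\in\cG_\sigma$. In case (a) we have $\mu^w\le(1+\delta/4)\nu$, so $\mu^w\in\cG_\sigma$ for the same reason. In case (b), $\mu^w\in\cA$ by construction.

\step{3}{The value} Call a pair of atoms $(x,y)$ matched if $x/r'=y/r$, and opposite if $x/r'=-y/r$. Let $c_0:=(r^2+r'^2)^{p/2}$, and let $c_0-\eps G$ be the cost of a matched pair. Thus $\eps G=\sqrt2\,r$ in case (a) and $\eps G=2rr'$ in case (b). In both cases
\[
\frac G\ell=(1-\delta/4)\sqrt{\frac{D_*}{\ell}}=\frac{1-\delta/4}{\sqrt{1-\delta/2}}+o(1),
\]
and the last fraction exceeds one. Opposite pairs have cost in $[c_0,c_0+\eps G]$. By \eqref{eq:code}, all remaining pairs have cost $c_0+o(\eps\ell)$.

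The largest mass that a coupling of $\mu^w$ and $\nu$ can give to matched pairs is $\omega:=1-M^{-1}\sum_i|w_i|$, whereas $\mu^w\otimes\nu$ gives them mass $1/(2M)$. By \eqref{eq:DV}, a coupling that gives them mass $\omega'\le\omega$ has relative entropy at least $\ell\omega'-\log2$. Conversely, put the maximal mass on each matched pair and couple the two remainders independently. The density of this coupling is at most $2M$ on matched pairs and at most $1/(1-\omega)$ elsewhere, so its relative entropy is at most $\ell\omega+2$. It gives mass at most $1/(2M)$ to opposite pairs. As $G>\ell$, we conclude that, uniformly in $w$,
\begin{equation}\label{eq:value}
\cC_\eps(\mu^w,\nu)=c_0-\eps(G-\ell)\Big(1-\frac1M\sum_{i=1}^{M/2}|w_i|\Big)+o(\eps\ell).
\end{equation}

\step{4}{Moment matching} Let $j:=\lceil2/\delta\rceil$. The function $|t|$ is not a polynomial on $[-\delta/4,\delta/4]$. By the Hahn--Banach theorem, there are two probability measures on this interval that have the same first $j$ moments but different integrals of $|t|$. We obtain two priors by drawing the $w_i$ i.i.d.\ from either of them. By \eqref{eq:value} and the law of large numbers, $(\cC_\eps(\mu^w,\nu)-c_0)/(\eps\ell)$ converges in probability to different constants under the two priors. These constants depend only on $\delta$.

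Each observation from $\mu^w$ falls into one of the $M/2$ groups $\{\pm r'u_{2i-1},\pm r'u_{2i}\}$, uniformly and independently of $w$. Condition on the groups of all observations. If no group is hit more than $j$ times, the likelihood is a polynomial of degree at most $j$ in each $w_i$, and so has the same mean under both priors. The total variation distance is therefore at most $n^{j+1}(2/M)^j$. This is $o(1)$ for $n\le e^{(1-\delta)D_*}$, since $(j+1)(1-\delta)<j(1-\delta/2)$. Lemma~\ref{lem:priors} gives \eqref{eq:sharplow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aniso}]
Take a singular value decomposition $\Sigma_1^{1/2}\Sigma_2^{1/2}=O_1\operatorname{diag}(s_i)O_2^\top$. Then $D=\sum_i\log(1+s_i^2/\eps^2)$.

\step{1}{Upper bound} Let $\xi:=O_1^\top(\Sigma_1^{1/2})^+(x-m_\mu)$ and $\xi':=O_2^\top(\Sigma_2^{1/2})^+(y-m_\nu)$, where $+$ denotes the pseudoinverse. Under $\mu$ and $\nu$, these vectors have moment generating functions bounded by $e^{|t|^2/2}$. Almost surely $x-m_\mu$ and $y-m_\nu$ lie in the ranges of $\Sigma_1$ and $\Sigma_2$. Hence $c$ equals $-2\sum_is_i\xi_i\xi_i'$ plus a function of the form $a\oplus b$, almost everywhere.

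Put $t_i:=64s_i/\eps$ and $L:=\{i:t_i>1/2\}$. For $z\in\mathbb Z^L$, let $E_z$ be the set of $x$ with $|t_i\xi_i-z_i|\le1/2$ for all $i\in L$. On $E_z\times\R^d$ we can choose $a_z,b_z$ so that, almost everywhere,
\[
\kappa_z:=\frac{32}{\eps}(a_z\oplus b_z-c)=\sum_{i\in L}(t_i\xi_i-z_i)\xi_i'+\sum_{i\notin L}t_i\xi_i\xi_i' .
\]
For $x\in E_z$ this gives $\int e^{|\kappa_z|}\,d\nu\le2\exp(|L|/8+\frac12\sum_{i\notin L}t_i^2\xi_i^2)$. On $E_z$ we also have $z_i^2/(16t_i^2)\le(\xi_i^2+1)/8$ for $i\in L$. Consequently
\begin{align*}
\int_{E_z\times\R^d}e^{|\kappa_z|}\,d(\mu\otimes\nu)&\le2e^{|L|/4}\prod_{i\in L}e^{-z_i^2/(16t_i^2)}\int\exp\Big(\frac12\sum_i\big(t_i\wedge\tfrac12\big)^2\xi_i^2\Big)d\mu\\
&\le2e^{CD}\prod_{i\in L}e^{-z_i^2/(16t_i^2)},
\end{align*}
by Lemma~\ref{lem:subg}(i). Taking sixth roots and summing over $z$, we get $\cS\le2e^{CD}\prod_{i\in L}(1+Ct_i)$, and the last product is at most $e^{CD}$. The claim follows from \eqref{eq:master} and Lemma~\ref{lem:subg}(ii).

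\step{2}{The construction for the lower bound} Discard the indices with $s_i=0$. We now let $L:=\{i:2s_i/\eps\ge(8\pi)^2\}$, and set $t_i:=2s_i/\eps$ for $i\in L$ and $t_i:=1\wedge(2s_i/\eps)$ for $i\notin L$. With $\theta_i:=\sqrt{\eps t_i/(2s_i)}\le1$ and the standard basis $(e_i)$, define
\[
x(\xi):=\Sigma_1^{1/2}O_1\sum_i\theta_i\xi_ie_i,\qquad y(\xi'):=\Sigma_2^{1/2}O_2\sum_i\theta_i\xi_i'e_i .
\]
Then $2\langle x(\xi),y(\xi')\rangle=\eps\sum_it_i\xi_i\xi_i'$. In particular, both maps are injective.

The label $w$ has independent coordinates, uniform on $[0,1]$ for $i\in L$ and uniform on $\{0,1\}$ for $i\notin L$. Given $w$, let $v$ equal $w$ or $(1-w_i)_i$ with equal probability, and let $\xi_i:=\zeta_i\sqrt{v_i}$ with independent fair signs $\zeta_i$. Define $\mu^w$ and $\nu^w$ as the laws of $x(\xi)$ and $y(\xi)$. Because $\cosh t\le e^{t^2/2}$, all their mixtures lie in $\cG(\Sigma_1)$ and $\cG(\Sigma_2)$. The covariance of $\xi$ is $I/2$ for every $w$. Hence $m_0:=M_2(\mu^w)^2+M_2(\nu^{w'})^2$ does not depend on $w,w'$.

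\step{3}{The gap} We couple $\mu^w$ and $\nu^w$ by using the same $v$ on both sides. For $i\in L$ we use equal signs. For $i\notin L$ we give the two signs the density $e^{t_iv_i\zeta_i\zeta_i'}/\cosh(t_iv_i)$ with respect to independent signs. By the data processing inequality, condition (i) of Lemma~\ref{lem:mixture} holds with
\[
v_0=m_0+\eps\Big[\log2+\sum_{i\in L}\Big(\log2-\frac{t_i}{2}\Big)-\frac12\sum_{i\notin L}\log\cosh t_i\Big].
\]
For (ii), take $a=|x|^2-\frac\eps2\sum_{i\in L}t_i\xi_i^2$ and $b=|y|^2-\frac\eps2\sum_{i\in L}t_i\xi_i'^2$, so that
\[
\frac{a\oplus b-c}{\eps}=-\frac12\sum_{i\in L}t_i(\xi_i-\xi_i')^2+\sum_{i\notin L}t_i\xi_i\xi_i' .
\]
Under $\bar\mu\otimes\bar\nu$ all coordinates are independent. For $i\in L$, the variable $\xi_i$ has density $|t|\le1$ on $[-1,1]$. Thus (ii) holds with
\[
v_1=m_0-\eps\Big[\sum_{i\in L}\Big(\frac{t_i}{2}+\frac12\log\frac{2\pi}{t_i}\Big)+\sum_{i\notin L}\log\frac{3+\cosh t_i}{4}\Big].
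\]
For $t\le1$ and $u=\cosh t-1$ we have $\frac12\log(1+u)-\log(1+u/4)\ge u(1-u)/4\ge t^2/20$. It follows that
\[
\frac{v_1-v_0}{\eps}\ge\frac14\sum_{i\in L}\log t_i+\frac1{20}\sum_{i\notin L}t_i^2-\log2\ge\frac{D}{C_0}-\log2
\]
for a universal constant $C_0$. Lemma~\ref{lem:mixture} with $M=\lceil e^{D/(2C_0)}\rceil$ proves \eqref{eq:lower}.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Remaining proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
We may assume $x\ne0$. The left-hand side equals $2|\langle x,y\rangle|$ divided by $|x-y|+\sqrt{|x|^2+|y|^2}$. This denominator is at least $||x|-|y||+\sqrt{|x|^2+|y|^2}\ge\sqrt2\,|x|$, by the triangle inequality for the vector $(|x|,|x|)\in\R^2$.
\end{proof}

\subsection{Remaining proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
After dividing $c$ and $\phi$ by $\eps$, we may assume $\eps=1$. We write $\av$ for the average of the entries of a vector or matrix, and $\|\cdot\|_s$ for the corresponding normalized norm.

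\step{1}{The potentials} Jensen's inequality applied to $\int\rho(x,\cdot)\,d\nu=1$ gives $f(x)\le\int c(x,\cdot)\,d\nu-\int g\,d\nu\le\phi(x)+\int\phi\,d\nu$. So $\|f_+\|_{L^{s'}(\mu)}\le V$, and likewise for $g_+$. Since $c\ge0$,
\[
0\le\int\rho(x,\cdot)\log\rho(x,\cdot)\,d\nu\le f(x)+\int g_+\,\rho(x,\cdot)\,d\nu .
\]
Thus $f_-$ is dominated by a conditional expectation of $g_+$ under $\pi$. We obtain $\|f\|_{L^{s'}(\mu)}\le2V$, and in the same way $\|g\|_{L^{s'}(\nu)}\le2V$. In particular, $T_n:=\int f\,d\mu_n+\int g\,d\nu_n$ satisfies $\E|T_n-\cC_1(\mu,\nu)|\le4V/\sqrt n$.

\step{2}{Rounding} Regard $\rho$, $\rho_n$ and $c$ as matrices by evaluating them at $(X_i,Y_j)$. Let $u_i$ and $v_j$ be the row and column averages of $\rho$, and put $\Delta:=\|u-1\|_s+\|v-1\|_s$. Then $\|\Delta\|_{L^s(\P)}\le\Delta_{n,s}$. The matrix $\tilde\rho_{ij}:=\rho_{ij}/\max\{1,u_i,v_j\}$ has row averages $1-r_i$ and column averages $1-r_j'$, with $r_i,r_j'\in[0,1]$. Moreover,
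\[
0\le\rho_{ij}-\tilde\rho_{ij}\le\tilde\rho_{ij}\big((u_i-1)_++(v_j-1)_+\big).
\]
This shows that $\av(\rho-\tilde\rho)\le\Delta$ and $r_i\le(1-u_i)_++\frac1n\sum_j\tilde\rho_{ij}(v_j-1)_+$. The matrix $\tilde\rho/n$ is doubly substochastic and hence a contraction for $\|\cdot\|_s$. Therefore $\|r\|_s\le\Delta$, and by symmetry $\|r'\|_s\le\Delta$. Set
\[
m:=\av r=\av r'\le\Delta,\qquad z_{ij}:=r_ir_j'/m,\qquad q:=\tilde\rho+z,
\]
with $z:=0$ if $m=0$. All row and column averages of $q$ equal one, and $\av|q-\rho|\le2\Delta$.

\step{3}{The value} For a nonnegative matrix $\tilde q$ whose row and column averages equal one, let $\Phi(\tilde q):=\av(\tilde q(c+\log\tilde q))$. Lemma~\ref{lem:duality}, applied to $(\mu,\nu)$ and to $(\mu_n,\nu_n)$, gives
\begin{equation}\label{eq:Phi}
\Phi(\tilde q)=T_n+\av\big(\tilde q\log(\tilde q/\rho)\big)=\cC_1(\mu_n,\nu_n)+\av\big(\tilde q\log(\tilde q/\rho_n)\big).
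\end{equation}
Taking $\tilde q=\rho_n$ and using Jensen's inequality, we get $\cC_1(\mu_n,\nu_n)\ge T_n-\log\av\rho\ge T_n-\Delta$. In the other direction, $q\le\rho+z$ implies
\[
q\log(q/\rho)\le(\rho+z)\log(1+z/\rho)\le z\big(1+\log(1+z)+\log_+(1/\rho)\big).
\]
If $m>0$, then $z_{ij}\le r_i/m$, and H\"older's inequality gives
\[
\av\big(z\log(1+z)\big)\le\|r\|_s\,\|\log(1+r/m)\|_{s'}\le C_s\Delta,
\]
because $\log^{s'}(1+t)\le C_st$ and $\av(r/m)=1$. Also $\log_+(1/\rho)\le(\phi+f_-)\oplus(\phi+g_-)$. Another application of H\"older's inequality now yields
\begin{equation}\label{eq:sandwich}
T_n-\Delta\le\cC_1(\mu_n,\nu_n)\le\Phi(q)\le T_n+\Delta\big(C_s+\|\phi+f_-\|_{L^{s'}(\mu_n)}+\|\phi+g_-\|_{L^{s'}(\nu_n)}\big).
\end{equation}
By Step 1, the last bracket has $L^{s'}(\P)$-norm at most $C_sV$. Hence $\E|\cC_1(\mu_n,\nu_n)-T_n|\le C_sV\Delta_{n,s}$.

\step{4}{The plan} By \eqref{eq:Phi}, \eqref{eq:sandwich} and Pinsker's inequality, $\E(\av|q-\rho_n|)^2\le C_sV\Delta_{n,s}$. Thus $\E\av|\rho_n-\rho|\le2\Delta_{n,s}+\sqrt{C_sV\Delta_{n,s}}$. The left-hand side is also at most $2$, so its square is at most $C_sV\Delta_{n,s}$.
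\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Fix a rectangle $Q=E\times F$ with $m:=\pi(Q)>0$ and functions $a,b$. Put $\kappa:=(c-a\oplus b)/\eps$, and assume that $A:=\int_Qe^{32|\kappa|}\,d(\mu\otimes\nu)<\infty$. Let $\pi_Q:=\pi(\cdot|Q)$. Its marginals are $\mu_Q=u\mu$ and $\nu_Q=v\nu$, where $u$ and $v$ are positive on $E$ and $F$ and are a.e.\ at most $1/m$. The density of $\pi_Q$ with respect to $\mu_Q\otimes\nu_Q$ is $\rho_Q(x,y)=\rho(x,y)/(m\,u(x)v(y))$.

\step{1}{The density on one rectangle} On $Q$, the function $\Theta:=\rho_Qe^\kappa$ is a product of a function of $x$ and a function of $y$. Hence
\[
\log\Theta(x,y)=\log\rho_Q(x',y)+\log\rho_Q(x,y')+\log\frac1{\Theta(x',y')}+\kappa(x',y)+\kappa(x,y').
\]
Integrate $(x',y')$ against $\pi_Q$. For a.e.\ $(x,y)$, the exponentials of the first three terms have integrals $1$, $1$ and $\int e^{-\kappa}\,d(\mu_Q\otimes\nu_Q)$, and the last two terms are integrable. Jensen's inequality therefore gives
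\[
\rho_Q(x,y)\le e^{-\kappa(x,y)}\int e^{\kappa(x',y)}\mu_Q(dx')\int e^{\kappa(x,y')}\nu_Q(dy')\int e^{-\kappa}\,d(\mu_Q\otimes\nu_Q).
\]
The two middle factors are independent under $\mu_Q\otimes\nu_Q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rhoQ}
\|\rho_Q\|_{L^2(\mu_Q\otimes\nu_Q)}\le\|e^{|\kappa|}\|_{L^4(\mu_Q\otimes\nu_Q)}^4\le\|e^{|\kappa|}\|_{L^{32}(\mu_Q\otimes\nu_Q)}^4\le(A/m^2)^{1/8}.
\end{equation}

\step{2}{Summing over rectangles} Using $u,v\le1/m$, Jensen's inequality and \eqref{eq:rhoQ}, we find
\begin{align*}
\int\Big(\int\rho^2\mathbf 1_Q\,d\nu\Big)^{2/3}d\mu&=m^{4/3}\int u^{1/3}\Big(\int\rho_Q^2\,v\,d\nu_Q\Big)^{2/3}d\mu_Q\\
&\le m^{1/3}\|\rho_Q\|_{L^2(\mu_Q\otimes\nu_Q)}^{4/3}\le A^{1/6}.
\end{align*}
The final bound is trivial if $m=0$ or $A=\infty$. Summing over a cover and using the subadditivity of $t\mapsto t^{2/3}$ gives $\int(\int\rho^2\,d\nu)^{2/3}d\mu\le\cS$. Given $X_1$, the average $\frac1n\sum_j\rho(X_1,Y_j)$ has mean one and variance at most $\frac1n\int\rho(X_1,\cdot)^2\,d\nu$. Therefore
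\[
\E\Big|\frac1n\sum_j\rho(X_1,Y_j)-1\Big|^{4/3}\le n^{-2/3}\cS .
\]
The second term of $\Delta_{n,4/3}$ is bounded by exchanging the roles of $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
(i) If $\lambda\le d$, use a single rectangle with $a=b=0$, and note that $c/\eps\le C\lambda\le CD_0$ on it. If $\lambda>d$, cover $B_R$ by at most $(3\lambda/d)^d\le e^{CD_0}$ balls of radius $Rd/\lambda$ with centers $x_k\in B_R$. Let $E_k$ be the intersection of $E$ with the $k$-th ball, and take $F_k=F$, $a_k=0$ and $b_k=c(x_k,\cdot)$. On $E_k\times F$, Assumption~\ref{ass:cost} gives $|c-a_k\oplus b_k|/\eps\le Cd\le CD_0$.

(ii) Write $x'=x-m_\nu$ and $y'=y-m_\nu$; on $B_R$ their norms are at most $2R$. For integers $0\le k\le2\lambda$, take
\[
E_k=\{x\in B_R:k\le\lambda|x'|/R<k+1\},\quad F_k=B_R,\quad a_k=0,\quad b_k(y)=h\big(\sqrt{(kR/\lambda)^2+|y'|^2}\big).
\]
On $E_k\times F_k$, Lemma~\ref{lem:geom} and Assumption~\ref{ass:cost} give
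\[
\frac{|c-a_k\oplus b_k|}{\eps}\le\frac{C_p(3R)^{p-1}}{\eps}\Big(\frac R\lambda+\sqrt2\,|\langle\widehat{x'},y'\rangle|\Big)\le C+C\gamma\,\frac{|\langle\widehat{x'},y'\rangle|}{\sigma}.
\]
For fixed $x$, integrate in $y$ using Lemma~\ref{lem:subg}(iv). Summing over the at most $2\lambda+1$ rectangles proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:renyi}]
Let $\pi'$ be a probability measure with bounded density with respect to $\pi$, and let $\mu',\nu'$ be its marginals. Put $J:=H(\pi'|\pi)$ and $I:=\int\log\rho\,d\pi'$. We bound $I$ in terms of $J$, and then choose $\pi'$.

\step{1}{Decoupling within the cells} Let $p_k:=\mu'(E_k)$. For $p_k>0$, let $\mu_k',\nu_k'$ be the marginals of $\pi'(\cdot|E_k\times\R^d)$, and define $\pi'':=\sum_kp_k\,\mu_k'\otimes\nu_k'$. By data processing and Jensen's inequality,
\[
\sum_kp_k\log\frac1{p_k}=\sum_kp_k\log\frac{p_k}{\mu(E_k)}+2\sum_kp_k\log\frac{\sqrt{\mu(E_k)}}{p_k}\le J+2\log N .
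\]
Since $\nu_k'\le\nu'/p_k$ and $H(\nu'|\nu)\le J$, it follows that
\[
H(\pi''|\mu'\otimes\nu)=\sum_kp_kH(\nu_k'|\nu)\le2J+2\log N=:T .
\]
We also have $H(\pi'|\mu'\otimes\nu)\le H(\pi'|\mu\otimes\nu)=I+J$.

Write $\kappa(x,y):=(c(x,y)-a(x)-b_{K(x)}(y))/\eps$. Applying \eqref{eq:DV} to $F=t|\zeta|$ and $P'=\mu'\otimes\nu$, and optimizing over $t>0$, we obtain
\[
\int|\kappa|\,d\pi'\le1+\sqrt{D_*(I+J+1)},\qquad\int|\kappa|\,d\pi''\le1+\sqrt{D_*(T+1)} .
\]
As $\int\rho\,d(\mu'\otimes\nu)=1$, inequality \eqref{eq:DV} also gives $\int\log\rho\,d\pi''\le T$.

\step{2}{A quadratic inequality} The function $\log\rho+\kappa$ is the sum of a $\pi'$-integrable function of $x$ and a $\pi'$-integrable function of $(K(x),y)$. Both $x$ and $(K(x),y)$ have the same law under $\pi'$ as under $\pi''$. So $\log\rho+\kappa$ has the same integral under the two measures, and Step 1 gives
\[
I\le T+2+\sqrt{D_*}\big(\sqrt{I+J+1}+\sqrt{T+1}\big).
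\]
With $u:=\sqrt{I+J+1}$ and $v:=\sqrt{T+J+3}$, this implies $u^2-v^2\le\sqrt{D_*}(u+v)$, that is, $u\le v+\sqrt{D_*}$. Hence
\[
I\le u^2\le(1+\delta)D_*+(1+1/\delta)(3J+2\log N+3).
\]
Since $\eta(1+1/\delta)=1/3$ and $N\ge1$, we arrive at
\begin{equation}\label{eq:gibbs}
\eta I-J\le\eta(1+\delta)D_*+\log N+1 .
\end{equation}

\step{3}{Tilting} For $A>0$, let $Z:=\int(\rho\wedge A)^\eta\,d\pi$ and $d\pi':=Z^{-1}(\rho\wedge A)^\eta\,d\pi$. Then $J\le\eta I-\log Z$, so $\log Z$ is at most the right-hand side of \eqref{eq:gibbs}. Letting $A\to\infty$ finishes the proof.
\end{proof}

\subsection{Remaining proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
We may assume $t_1>t_0$. Let $\hat C$ have worst-case risk $r$, and test the two priors against each other by comparing $\hat C$ with $(t_0+t_1)/2$. The two error probabilities sum to at least $9/10$. By Markov's inequality, they sum to at most $3/10+4r/(t_1-t_0)$. Thus $r\ge\frac3{20}(t_1-t_0)$.
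\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Let $(W_i')$ be an independent copy of $(W_i)$. Under both priors, let $\mu=\frac1M\sum_i\mu^{W_i}$. Let $\nu=\frac1M\sum_i\nu^{W_i}$ under the first prior, and $\nu=\frac1M\sum_i\nu^{W_i'}$ under the second.

Under the first prior, choose $i$ uniformly and draw $(X,Y)$ from the optimal coupling $\pi_i$ of $\mu^{W_i}$ and $\nu^{W_i}$. The mutual information of $(i,X)$ and $(i,Y)$ is $\log M+\frac1M\sum_iH(\pi_i|\mu^{W_i}\otimes\nu^{W_i})$. By data processing, $\cC_\eps(\mu,\nu)\le v_0+\eps\log M$.

Under the second prior, $\E[\mu\otimes\nu]=\bar\mu\otimes\bar\nu$. Markov's inequality, \eqref{eq:weak} and (ii) show that $\cC_\eps(\mu,\nu)\ge v_1-\eps\log10$ with probability at least $9/10$.

Finally, generate each observation by first drawing the index of its component. With probability at least $1-n^2/M$, no index is used by both samples. Conditionally on any such choice of indices, the observations have the same law under the two priors. Together with (iii), this verifies the hypotheses of Lemma~\ref{lem:priors}.
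\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chevet}]
Let $\iota$ be uniform on $\{1,\dots,M\}$, and let $U$ be an independent uniform point of $S^{k-1}$. Define a norm on $(\R^k)^M$ by
\[
N(v):=\sup_{q\ge2}q^{-1/\alpha}\|\langle v_\iota,U\rangle\|_{L^q}.
\]
The quantity to be bounded is $\E\sup_{|\theta|=1}N((W_i^\top\theta)_i)$.

\step{1}{Comparison with Gaussian matrices} We use a classical device, see \cite{MP81}. Let $G_i$ be independent standard Gaussian $d\times k$ matrices, with polar decompositions $G_i=W_i(G_i^\top G_i)^{1/2}$. The two factors are independent, and $\E(G_i^\top G_i)^{1/2}=\chi I_k$ for some $\chi>0$. Thus $\E[G_i|W_i]=\chi W_i$. A uniformly chosen eigenvalue $\Lambda$ of $G_i^\top G_i$ has $\E\Lambda=d$ and $\E\Lambda^2=d(d+k+1)$. By H\"older's inequality,
\[
\chi=\E\sqrt\Lambda\ge\frac{(\E\Lambda)^{3/2}}{(\E\Lambda^2)^{1/2}}=\frac{d}{\sqrt{d+k+1}} .
\]
Jensen's inequality, followed by Chevet's inequality in the form of Gordon \cite{Gor85}, gives
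\[
\chi\,\E\sup_{|\theta|=1}N\big((W_i^\top\theta)_i\big)\le\E\sup_{|\theta|=1}N\big((G_i^\top\theta)_i\big)\le\sqrt d\,\sup_{|v|\le1}N(v)+\E N(g),
\]
where $g$ is a standard Gaussian vector in $(\R^k)^M$. The second inequality holds for every norm $N$.

\step{2}{The two terms} For $q\ge2$,
\[
\|\langle v_\iota,U\rangle\|_{L^q}=\|U_1\|_{L^q}\Big(\frac1M\sum_i|v_i|^q\Big)^{1/q}\le\big(1\wedge\sqrt{q/k}\big)M^{-1/q}|v| .
\]
Next, $\langle g_\iota,U\rangle$ is standard normal, so $\Psi:=\E[\exp(\langle g_\iota,U\rangle^2/4)|g]\ge1$ has mean $\sqrt2$. From $|t|^q\le q^{q/2}e^{t^2/4}$ and $\alpha\le2$ we get $N(g)\le\Psi$. Hence $\E N(g)\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spheres}]
We write $Z_k$ for $Z_k(\lambda)$.

\step{1}{The case $k=1$} Surface area is monotone on convex sets, so on $S^{d-1}$ we have $\P(|U-U'|\le r)\le r^{d-1}$. Thus $Z_d\le r^{d-1}+e^{-\lambda r^p}$. Choose $r^p=(1+\lambda/d)^{-1/2}$. Using $d-1\ge d/2$ and $x/\sqrt{1+x}\ge\log(1+x)$, we get
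\begin{equation}\label{eq:Zd}
Z_d\le2e^{-D_0/(4p)} .
\end{equation}
As $Z_1\ge1/2$, the first claim follows.

\step{2}{Small $\lambda$} Let $\beta:=p2^{p/2}$ and $\vartheta_1:=1/(50\beta^2)$, and assume that $\lambda,k\le\vartheta_1d$. With $T_k:=\langle U,U'\rangle$ on $S^{k-1}$, we have $|U-U'|^p=2^{p/2}-\psi(T_k)$, where $\psi(t)=2^{p/2}(1-(1-t)^{p/2})$. This function satisfies $\psi(t)\ge t/2$ on $[0,1]$ and $\psi(t)\le\beta|t|$ on $[-1,1]$. Since $T_k$ is symmetric,
\[
\frac{Z_k}{Z_d}\ge\frac{\E\cosh(\lambda T_k/2)}{4\,\E\cosh(\beta\lambda T_d)},\qquad\text{where}\quad\E\cosh(tT_k)=\sum_{j\ge0}\frac{t^{2j}}{2^jj!\,k(k+2)\cdots(k+2j-2)} .
\]
Let $m:=\min\{\lambda^2/k,\lambda\}$. The series shows that $\E\cosh(\beta\lambda T_d)\le e^{\beta^2\lambda^2/(2d)}\le e^{m/100}$. For $t=\lambda/2$ and $j=\lfloor m/32\rfloor$ we have $2j(k+2j)\le t^2/2$, so the $j$-th term of the series is at least $2^j\ge\frac12e^{m/50}$. Hence $\log(Z_k/Z_d)\ge m/100-\log8$. This suffices because $\lambda\ge D_0$.

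\step{3}{Large $\lambda$} Let $\lambda>\vartheta_1d$. For $r\le1$, the sphere $S^{k-1}$ has an $r$-net with at most $(3/r)^k$ points, so $\P(|U-U'|\le r)\ge(r/3)^k$. The choice $r=k/(k+\lambda)$ gives $-\log Z_k\le k\log(3e(1+\lambda/k))$. This bound is increasing in $k$. For $k\le\vartheta d$ it is therefore at most $\vartheta d\log(3e/\vartheta)+\vartheta D_0$. Since $D_0\ge d\log(1+\vartheta_1)$, we can choose $\vartheta\le\vartheta_1$, depending only on $p$, so that this is at most $D_0/(8p)$. Together with \eqref{eq:Zd}, this proves the second claim.
\end{proof}

\appendix
\section{Auxiliary lemma}\label{sec:app}

\begin{lemma}\label{lem:subg}
The following statements hold.
\begin{itemize}
\item[(i)] If $\E e^{\langle t,\xi\rangle}\le e^{|t|^2/2}$ for all $t$, then $\E\exp(\frac12\sum_it_i^2\xi_i^2)\le\prod_i(1-t_i^2)^{-1/2}$ for all $t_i\in[0,1)$.
\item[(ii)] If $\mu\in\cG(\Sigma)$ and $q\ge2$, then $M_q(\mu)\le C\sqrt{q\tr\Sigma}$. If $\mu\in\cG_\sigma$, then $\tau_2(\mu)\le C\sigma$ and $\mu(|x|>t\sigma\sqrt d)\le e^{d(1-t^2/8)}$ for $t>0$. Here $C$ is universal.
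\item[(iii)] If $\mu$ is symmetric and $\tau_2(\mu)\le\sigma/\sqrt e$, then $\mu\in\cG_\sigma$.
\item[(iv)] Let $\|Z\|_{L^q}\le q^{1/\alpha}$ for all $q\ge2$, and let $t\ge0$. If $\alpha\in(1,2]$, then $\E e^{t|Z|}\le2\exp(C_\alpha t^{\alpha/(\alpha-1)})$. If $\alpha=1$ and $t\le1/(4e)$, then $\E e^{t|Z|}\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $g$ be a standard Gaussian vector independent of $\xi$. The left-hand side equals $\E\exp(\sum_it_ig_i\xi_i)\le\E\exp(\frac12\sum_it_i^2g_i^2)$, and the latter is the stated product.

(ii) Integrating the Chernoff bound gives $\|\langle\theta,\cdot-m_\mu\rangle\|_{L^q(\mu)}\le C\sqrt{q\langle\theta,\Sigma\theta\rangle}$. This bounds $\tau_2$. It also bounds $M_q$, by the triangle inequality in $L^{q/2}$ applied to the squared coordinates. Finally, $|x|^2\le2|x-m_\mu|^2+2\sigma^2d$ and (i) give $\int e^{|x|^2/(8\sigma^2)}\,d\mu\le2^{d/2}e^{d/4}\le e^d$, and the tail bound follows from Markov's inequality.

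(iii) By concavity of the logarithm, $\sum_{i=1}^j\log(2i-1)\ge\frac12\int_0^{2j}\log t\,dt$, which means that $(2j-1)!!\ge(2j/e)^j$. So the even moments of each projection of $\mu$ are at most those of $N(0,\sigma^2)$. The odd moments vanish, and the claim follows by expanding the exponential.

(iv) We have $\E|Z|^{\alpha j}\le(2j)^j\le(2e)^jj!$, and hence $\E\exp(|Z|^\alpha/(4e))\le2$. This settles the case $\alpha=1$. For $\alpha>1$, use Young's inequality $t|Z|\le|Z|^\alpha/(4e)+C_\alpha t^{\alpha/(\alpha-1)}$.
\end{proof}

\end{document}
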